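\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Fl}{\mathsf{Fl}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RN}{\mathsf{RN}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\RCR}{\mathcal{R}_{\mathrm{CR}}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\bd}{\mathit{bd}}
\newcommand{\nh}{n_{\mathrm{hint}}}
\newcommand{\bfs}{\texttt{bf16}}

\begin{document}
\title{Leading Bits Suffice: Proofs of Correctly Rounded\\ Matrix Products in Every Binary Format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A floating-point matrix product can be proved by sumcheck if each dot product is evaluated exactly
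and rounded once. The known protocol for this relation commits, for every output, to a number of field
elements that is linear in the exponent range, and it needs aligned formats, which exclude bfloat16.
We make the dependence logarithmic and remove the restriction. The prover commits only to the exponent
and a few leading bits of each output's rounding margin, and one exact sum of squares confirms these
hints for many outputs together. The statement proved is still exact, whatever the ties, cancellation
or underflow. Two 12-bit hint digits per output suffice for binary16, bfloat16, binary32 and binary64,
for every inner dimension. The prover's field work per entry also becomes logarithmic in the range,
and the verifier's work polylogarithmic. The same hints give a non-interactive certificate with which
a correctly rounded product of two $n\times n$ matrices is checked in $O(n^2)$ time, for exponent
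ranges up to $n^{1.45}$.
\end{abstract}

\begin{IEEEkeywords}
Verifiable computation, floating-point arithmetic, correct rounding, sumcheck protocol, range proofs,
Merlin--Arthur protocols.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{P}{roofs} of neural-network inference owe their speed to the fact that a matrix product
over a field can be proved with quadratic extra work~\cite{thaler13}. Systems for language models
therefore replace the network by an integer function~\cite{zkllm24,sable26}. Proving each
floating-point operation separately~\cite{garg22,ernstberger25} gives up this advantage, since an
$m\times k$ by $k\times n$ product has $mnk$ of them.

Khodaiemehr, Bagheri and Feng~\cite{kbf26} recovered it for the \emph{correctly rounded} product
\[
 C_{ij}=\RN\Bigl(\textstyle\sum_lA_{il}B_{lj}+b_j\Bigr),
\]
where the sum is exact and $\RN$ rounds to nearest with ties to even. Their main
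theorem~\cite[Thm.~1]{kbf26} is a polynomial interactive oracle proof (IOP) that writes out every exact
sum in $w$-bit limbs, with a carry chain. For an exponent range $\Lambda$, each output costs
$\Omega(\Lambda/w)$ committed field elements, or \emph{cells}, and as many field operations. This is
exponential in the width of the exponent field. With $w=12$ it is 52--62 cells for a window of 48
binades, and 276 cells for a range as wide as that of bfloat16 (\bfs{}). The theorem also assumes an
8-bit significand and an alignment of the formats that \bfs{} itself violates.

We show that the exact sums need not be written out. Whether $C_{ij}$ is correct is decided by the sign
of one long integer $Y_{ij}$, its \emph{margin}. The prover commits to a \emph{hint}, a low-precision
floating-point approximation of $Y_{ij}$ that is positive by construction. It scales the error of each
hint by that hint's own exponent, and commits to the exact sum of the squared errors. An honest sum is
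small. A single non-positive margin makes it large, however close to zero that margin is. The sum is a
polynomial in the exact product, so it can be verified modulo a random prime, where long integers
cost no more than short ones. One long integer thus serves a whole block of outputs.

The proof has three parts: the certificate (Section~\ref{sec:cert}), its verification modulo a random
prime (Section~\ref{sec:prog}), and a return to oracles over the fixed field of~\cite{kbf26}
(Section~\ref{sec:switch}). The first is new to our knowledge. Its closest relative is the
sum-of-squares test of Spain~\cite{spain26}, which proves that constraints hold approximately. The
other two adapt known techniques, credited where they are used. Table~\ref{tab:contrib} compares the
resulting Theorem~\ref{thm:main} with the earlier one. Section~\ref{sec:ma} gives a second consequence,
a floating-point counterpart of Freivalds' check~\cite{freivalds77}.

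\begin{table}[t]
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\caption{Contributions, for precision $\pi$, exponent range $\Lambda$ and digit width $w$. Additive
terms are given in Theorem~\ref{thm:main}.}\label{tab:contrib}
\begin{tabular}{@{}lll@{}}
\toprule
 & \cite[Thm.~1]{kbf26} & Theorem~\ref{thm:main}\\
\midrule
formats & aligned, $\pi=8$ & all\\
auxiliary cells per output & $\Omega(\Lambda/w)$ & $\lceil(\frac32\log\Lambda+O(1))/w\rceil$\\
cells per operand entry & linear in the range & $O(1+(\pi+\log\Lambda)/w)$\\
field operations per entry & linear in the range & $O(1+(\pi+\log\Lambda)/w)$\\
verifier & linear in the range & polylogarithmic in it\\
\bottomrule
\end{tabular}
\end{table}

\emph{Scope and limitations.} (i)~The protocol is not implemented, and all counts come from formulas.
(ii)~The prover still computes the exact product, whose length grows with $\Lambda$, and it commits to
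at least one integer of $O(\Lambda/w)$ digits. (iii)~The verifier has a term quadratic in the logarithm
of the dimensions, and changing the field adds a square-root number of cells. For narrow windows and
small matrices, \cite{kbf26} may therefore be faster. (iv)~We treat finite values and the soundness of
the IOP. We do not treat zero knowledge, Fiat--Shamir, or kernels that round after every addition. Every
outlined proof is given in full in the supplementary material.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{0,\dots,n-1\}$, and $[\cdot]$ also denotes the indicator of a predicate. Logarithms are
binary, and dimensions are padded to powers of two. Fix $w\ge2$ and $\beta=2^w$. A \emph{table} is a
function on a cube $\{0,1\}^\nu$, and a \emph{digit table} has values in $[\beta]$. Over a field, $f$ has
the multilinear extension $\tilde f(r)=\sum_x\eq(r,x)f(x)$, where
$\eq(r,x)=\prod_i(r_ix_i+(1-r_i)(1-x_i))$. If $f\ne0$ over $\F$, then $\tilde f$ vanishes on at most a
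fraction $\nu/|\F|$ of $\F^\nu$. In bounds, $O(\nu)$ means $O(\nu+1)$.

\subsection{Floating-Point Formats and Rounding}

\begin{definition}[Format]
For integers $\pi\ge2$, $e$ and $H\ge1$, the format $\Fl(\pi,e,H)$ is the set of numbers
$\sigma M2^{Q+e}$ with $\sigma=\pm1$, $M\in[2^\pi]$ and $Q\in[H]$. Let $h=\lceil\log(H+1)\rceil$. A
\emph{valid word} is an integer
\[
 F+2^{\pi-1}E+2^{\pi-1+h}\varsigma
\]
with $F\in[2^{\pi-1}]$, $E\in[H+1]$, $\varsigma\in\{0,1\}$ and $(F,E,\varsigma)\ne(0,0,1)$. It encodes the
element with
\[
 \sigma=1-2\varsigma,\ \ M=F+2^{\pi-1}[E\ne0],\ \ Q=\max(E,1)-1 .
\]
\end{definition}

Each element has exactly one valid word. For the standard formats this is the usual bit pattern, with
negative zero excluded. A tensor is given by the $\lceil(\pi+h)/w\rceil$ digit tables of its words.

For $|v|<\Omega:=(2^\pi-\frac12)2^{H-1+e}$, let $\RN(v)$ be the element nearest to $v$, a tie going to
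even $M$. Otherwise $\RN(v)$ is undefined. With an element $c$ we associate $u=2^{Q+e}$,
$\ev=[M\text{ even}]$, $\bd=[F=0][E\ge2]$ and the \emph{breakpoints}
\begin{equation}\label{eq:break}
 \alpha^-=\bigl(M-\tfrac12+\tfrac14\bd\bigr)u,\qquad \alpha^+=\bigl(M+\tfrac12\bigr)u .
\end{equation}
For $\pi=8$ the next lemma is~\cite[Lemma~1]{kbf26}.

\begin{lemma}[Rounding interval]\label{lem:round}
$\RN(v)$ is defined and equals $c$ if and only if $\alpha^-\le\sigma v\le\alpha^+$, with both
inequalities strict when $M$ is odd.
\end{lemma}
\begin{proof}
Rounding commutes with negation, so let $\sigma=1$. The predecessor of $c$ is $c-u/2$ if $\bd=1$ and
$c-u$ otherwise. Its successor, if any, is $c+u$. Thus $\alpha^\pm$ are the midpoints between $c$ and its
neighbours. The neighbours' significands differ from $M$ in parity, so a midpoint rounds to $c$ exactly
when $M$ is even. The largest element has $\alpha^+=\Omega$ and odd $M$, so $\Omega$ is excluded.
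\end{proof}

\begin{definition}[Correctly rounded product~\cite{kbf26}]
Fix a format $\Fl(\pi_\Theta,e_\Theta,H_\Theta)$ for each $\Theta\in\{A,B,b,C\}$. The relation $\RCR$
consists of the tensors $A,B,b,C$ of shapes $m\times k$, $k\times n$, $n$, $m\times n$, given by valid
words, such that $C_{ij}=\RN(v_{ij})$ for all $i,j$, where $v_{ij}=\sum_lA_{il}B_{lj}+b_j$.
\end{definition}

Scale $A$ by $2^{-e_A}$, $B$ by $2^{-e_B}$, and $b,C$ by $2^{-e_A-e_B}$. This changes neither the words nor
the relation, so from now on $e_A=e_B=0$. The \emph{precision} and \emph{range} of the instance are
\[
 \pi=\max_\Theta\pi_\Theta,\qquad \Lambda=\max_\Theta(\pi_\Theta+H_\Theta)+|e_b|+|e_C| .
\]

\subsection{Interactive Oracle Proofs and Standard Subprotocols}

Our model is that of~\cite{kbf26}. The statement and the prover's oracles are tables over a prime field
$\F_p$, and the verifier queries their multilinear extensions over a finite extension $\K$.

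A \emph{claim} on a table $f$ over a finite field $\F$ is an assertion $\tilde f(r)=a$. A
\emph{reduction} is a public-coin protocol that takes assertions and either rejects or outputs claims.
In all our reductions the honest prover turns true assertions into true claims with probability $1$. The
\emph{error} is the largest probability that a false input leads to no rejection and only true outputs.
Errors add under composition.

\begin{lemma}[Sumcheck~\cite{lfkn92,thaler13}]\label{lem:sc}
Let $\Psi$ be a polynomial of constant degree in a constant number of variables, and let $f_i$ be
tables on $\{0,1\}^\nu$. The assertion $\sum_x\Psi(f_1(x),f_2(x),\dots)=a$ reduces to one claim on each
$f_i$ with error $O(\nu/|\F|)$. The prover performs $O(2^\nu)$ operations and the verifier $O(\nu)$.
\end{lemma}

The verifier itself checks claims on $\eq(r,\cdot)$, and on any public product of one-variable factors,
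in $O(\nu)$ operations.

\begin{lemma}[Merging]\label{lem:merge}
Any $t$ claims $\tilde f(r_i)=a_i$ reduce to one claim on $f$ with error $O((t+\nu)/|\F|)$. The verifier
performs $O(t\nu)$ operations. The prover's work is linear in $2^\nu$ plus the total size of the supports
of the tables $\eq(r_i,\cdot)$.
\end{lemma}
\begin{proof}
For a random $\gamma$, apply Lemma~\ref{lem:sc} to
$\sum_x\bigl(\sum_i\gamma^i\eq(r_i,x)\bigr)f(x)=\sum_i\gamma^ia_i$. If a claim is false, this equation
holds for at most $t$ values of $\gamma$.
\end{proof}

\begin{lemma}[Digit maps, after~\cite{soukhanov25,papini23}]\label{lem:digit}
Let $\F$ have characteristic above $2\beta$, and let $f:\{0,1\}^\nu\to\F$. Each of the following reduces
to one claim on $f$, with no new oracle:
\begin{enumerate}
\item the assertion that $f$ is a digit table;
\item a claim on $\varphi\circ f$, if $f$ is a digit table and $\varphi:[\beta]\to\F$ is public.
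\end{enumerate}
The error is $O((2^\nu+\beta)/|\F|)$. The prover performs $O(2^\nu+\beta)$ operations and the verifier
$O(\beta+\nu^2)$.
\end{lemma}
\begin{proof}[Proof outline]
The prover sends the total $\eq$-weight of each digit value, and a layered sumcheck for a sum of
fractions verifies these $\beta$ numbers. See Section~\ref{sup:digit}.
\end{proof}

\begin{lemma}[Fingerprint]\label{lem:prime}
A uniformly random prime $q\in(2^\lambda,2^{\lambda+1})$ divides a fixed integer $\Delta\ne0$ with
probability $O(2^{-\lambda}\log|\Delta|)$.
\end{lemma}
\begin{proof}
The interval contains $\Omega(2^\lambda/\lambda)$ primes by Chebyshev's estimates, and at most
$\log|\Delta|/\lambda$ of them divide $\Delta$.
\end{proof}

In the IOP we take $\lambda=\lceil\log|\K|\rceil$. A \emph{field operation} is an operation in $\K$ or
$\F_q$, or $[\K:\F_p]$ operations in $\F_p$, or the extraction of a digit.

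\section{The Rounding Certificate}\label{sec:cert}

Fix an output entry with exact sum $v$ and claimed value $c$, and take $\sigma,\ev,\alpha^\pm$ from $c$.
Put
\[
 e_*=\min(0,\,e_b,\,e_C-2),\qquad T=2(H_C+e_C-e_*),
\]
so that $6\le T=O(\Lambda)$. The \emph{margin} of the entry is
\begin{equation}\label{eq:Y}
 Y=4^{-e_*}(\sigma v-\alpha^-)(\alpha^+-\sigma v)+\ev .
\end{equation}

\begin{lemma}[Margin]\label{lem:margin}
If all words are valid, then $Y$ is an integer less than $2^T$, and $c=\RN(v)$ if and only if $Y\ge1$.
\end{lemma}
\begin{proof}
The numbers $v$ and $\alpha^\pm$ are multiples of $2^{e_*}$, so the first term of \eqref{eq:Y} is an
integer. It is positive for $\sigma v\in(\alpha^-,\alpha^+)$, zero at the endpoints and negative
elsewhere. Hence $Y\ge1$ is the condition of Lemma~\ref{lem:round}. The two factors have sum at most
$u\le2^{H_C-1+e_C}$, and this sum is positive. Their product is therefore at most $u^2/4$, and
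$Y\le2^{T-4}+1$.
\end{proof}

Committing to the digits of $Y-1$ would prove $Y\ge1$ with about $T$ bits. The next lemma uses
$O(\log T)$ bits per integer, and one long integer for all of them.

\begin{lemma}[Sign certificate]\label{lem:sign}
Let $0\le\rho\le W$ be integers, and let $(Y_x)$ be a family of at most $4^\rho$ integers. For
\emph{hints} $(s_x,y_x)$, pairs of non-negative integers, put
\begin{equation}\label{eq:Z}
 Z_x=2^{s_x}Y_x-2^W-2^{W-\rho}y_x .
\end{equation}
\begin{enumerate}
\item \emph{(Soundness.)} If $\sum_xZ_x^2<4^W$, then $Y_x\ge1$ for all $x$.
\item \emph{(Completeness.)} If $1\le Y_x<2^W$ for all $x$, there are $s_x\in[W+1]$ and $y_x\in[2^\rho]$
with $\sum_xZ_x^2<4^W$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Y_x\le0$, then $Z_x\le-2^W$ whatever the hint, and this one square is at least $4^W$.

For completeness take $s_x=W-\lfloor\log Y_x\rfloor$, so that $2^{s_x}Y_x-2^W\in[2^W]$. Let $y_x$ be the
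quotient of this number by $2^{W-\rho}$. Then $y_x\in[2^\rho]$, and $Z_x\in[2^{W-\rho}]$ is the remainder.
Hence $\sum_xZ_x^2<4^\rho4^{W-\rho}=4^W$.
\end{proof}

The exponents $s_x$ make the test exact. Margins range from $1$, at a tie, to about $2^T$, and no
common tolerance could both admit short approximations of the large ones and separate $1$ from $0$.

We now fix the parameters. Let $J\ge2$ be the least power of two with $W:=wJ/2\ge T$. Let $\rho$ be any
integer with $\frac12\log J\le\rho\le W$, and put
\begin{equation}\label{eq:nh}
 \eta=\lceil\log(W+1)\rceil,\qquad \nh=\lceil(\eta+\rho)/w\rceil .
\end{equation}
Then $W\le\max(w,2T)$ and $2^\eta\le2W$. A hint is stored as the word $s+2^\eta y$ of $\nh$ digits, whose
surplus bits are ignored. The outputs are divided, by the leading bits of $(i,j)$, into \emph{blocks} of
$\min(4^\rho,mn)$ entries. A digit table $S$ holds $J$ digits for each block $\mathcal B$, and the
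\emph{defect} of the block is
\begin{equation}\label{eq:Delta}
 \Delta(\mathcal B)=\sum_{x\in\mathcal B}Z_x^2-\sum_{t\in[J]}\beta^tS(\mathcal B,t).
\end{equation}
Since $\beta^J=4^W$, the second sum ranges over exactly $[4^W]$. Lemmas~\ref{lem:margin}
and~\ref{lem:sign} therefore give the following.

\begin{proposition}[Rounding as an identity]\label{prop:id}
Tensors given by valid words are in $\RCR$ if and only if there are hint digit tables and a digit table
$S$ with $\Delta=0$.
\end{proposition}

\section{Exact Arithmetic Modulo a Random Prime}\label{sec:prog}

The defect is computed in the ring $\Z[\frac12]$, which maps homomorphically to $\F_q$ for every odd prime
$q$. We verify its residue layer by layer, as in~\cite{gkr15}, without committing to any intermediate
value.

\begin{definition}[Tensor program]
A \emph{tensor program} takes digit tables as inputs. Each step defines a table over $\Z[\frac12]$ in one of
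five ways:
\begin{itemize}
\item[(P1)] as $\varphi\circ f$, for an input $f$ and a public $\varphi:[\beta]\to\Z$;
\item[(P2)] as a constant, or the entrywise sum or product of two earlier tables;
\item[(P3)] by adding dummy variables to an earlier table;
\item[(P4)] as the matrix product of two earlier tables;
\item[(P5)] as $x\mapsto\sum_t\theta^tG(x,t)$, for an earlier table $G$ and a public integer $\theta$, where
the integer $t$ is given by the trailing variables of $G$.
\end{itemize}
Its \emph{size} is the sum, over the steps, of the sizes of the tables read and written.
\end{definition}

\begin{lemma}[Program check]\label{lem:prog}
Let a program have $P$ steps, size $\Sigma$ and tables of at most $\nu$ variables, and let $q>2\beta$ be
prime. Suppose both parties know the constants and maps modulo $q$, and the prover knows all tables modulo
$q$. Then $O(1)$ claims over $\F_q$ on its tables reduce to at most one claim on each input, with no new
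oracle and with error $O((\Sigma+P\beta)/q)$. The prover performs $O(\Sigma+P\beta)$ operations and the
verifier $O(P(\beta+\nu^2))$.
\end{lemma}
\begin{proof}
Visit the steps in reverse order. At each step, merge the pending claims on its table into one, at a point
$r$, and replace it by claims on the tables that the step reads. For (P1) use Lemma~\ref{lem:digit}. For
(P2) apply Lemma~\ref{lem:sc} with the weight $\eq(r,\cdot)$. For (P3) drop the dummy coordinates. For (P4)
apply Lemma~\ref{lem:sc} to
$\widetilde{GG'}(r_1,r_2)=\sum_l\tilde G(r_1,l)\tilde G'(l,r_2)$, whose two factors are tabulated in linear
time~\cite{thaler13}. For (P5) apply it to $\sum_t\theta^t\tilde G(r,t)$, where $\theta^t$ is a product over the
bits of $t$. Finally merge the claims on each input.

A step creates $O(1)$ claims, so the cost of merging them can be charged to that step. Summing the costs and
errors over the steps gives the bounds.
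\end{proof}

Put $D=1+(\pi+\rho+\log\Lambda)/w$. Every word, including a hint, has $O(D)$ digits.

\begin{lemma}[The rounding program]\label{lem:decode}
There is a program with $O(D)$ steps and size $O(D(mk+kn+mn)+J)$ whose inputs are the digit tables of
$A,B,b,C$ and of the hints, and $S$. It computes four tables $I_A,I_B,I_b,I_C$, equal to $0$ at valid words
and $1$ at invalid ones, and a fifth table that equals $\Delta$ if all words are valid. Its only step
\textup{(P4)} is the product $AB$. Its constants and maps are computed modulo $q$ in $O(D\beta)$ operations.
\end{lemma}
\begin{proof}[Proof outline]
Each attribute of a word is a sum or product of functions of single digits, or a short recurrence in them.
In particular $2^E$ is a product of $O(D)$ such functions. See Section~\ref{sup:decode}.
\end{proof}

\section{Returning to the Fixed Field}\label{sec:switch}

Lemma~\ref{lem:prog} leaves claims modulo $q$, while the oracles answer queries over $\K$. Commitments to
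integers that open modulo a random prime are known~\cite{zaratan24,zinc25}, and so are constructions of them
from commitments over a fixed field~\cite{shirzad26,limber26}. We prove the version that we need, which
takes linear time and stays inside the IOP model.

Let $g$ be the largest integer with $\beta^{4g}<p$, assume $g\ge1$, and put $R=\beta^g$. Let
$\ell=\lceil(\lambda+1)/(gw)\rceil$, and let $L$ be the least power of two with $L\ge5g\ell$. Then
$L=O(\lambda/w)$, and $\ell=O([\K:\F_p])$ because $p\le R^8$. Put
\[
 V(\nu)=(\beta+\nu^2+L^2)\log(\nu+2).
\]

\begin{lemma}[Change of field]\label{lem:switch}
Let the oracle $f$ be a digit table with $2^\nu\le R^4$ entries, and let $q\in(2^\lambda,2^{\lambda+1})$ be
prime. A claim on $f$ over $\F_q$ has a public-coin IOP with perfect completeness and soundness error
$O((2^\nu+V(\nu))/|\K|)$. Its new oracles have at most $3L2^{\nu/2}$ digits. The prover performs
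$O(2^\nu+V(\nu))$ field operations, and the verifier $O(V(\nu))$ operations and queries.
\end{lemma}
\begin{proof}[Proof outline]
View $f$ as a square matrix and split the weights of its rows into limbs below $R$. The weighted column sums
are then below $p$, so they can be verified over $\K$. The digits of the limbs and of the sums form a table of
about $L2^{\nu/2}$ entries, on which we recurse. See Section~\ref{sup:switch}.
\end{proof}

\section{The Protocol}\label{sec:protocol}

The statement consists of oracles for the digits of $A$, $B$, $b$ and $C$. They are not assumed to be well
formed. The protocol $\Pi$ has five steps.
\begin{enumerate}
\item The prover sends the $\nh$ hint tables and $S$ as oracles.
\item Every oracle is checked to be a digit table, by Lemma~\ref{lem:digit} over $\K$ and one query.
\item The verifier draws a prime $q\in(2^\lambda,2^{\lambda+1})$. For each of the five tables of
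Lemma~\ref{lem:decode} it draws a point over $\F_q$ and records the claim that the extension is $0$ there.
\item Lemma~\ref{lem:prog} reduces these claims to claims on the oracles.
\item Each of those is verified by Lemma~\ref{lem:switch}.
\end{enumerate}

Let $N=\max(mk,kn,mn,J)$ and $V=V(\log N)$.

\begin{theorem}\label{thm:main}
Let the four formats be arbitrary. Assume $N\le R^4$, which holds whenever $p>\beta^4N$. Then $\Pi$ is a
public-coin polynomial IOP for $\RCR$, and the following hold with absolute constants.
\begin{enumerate}
\item \emph{Completeness.} A true statement is accepted with probability $1$.
\item \emph{Soundness.} If the statement oracles do not encode a tuple of $\RCR$, every prover is accepted
with probability
\[
 O\bigl((\Lambda+D(N+V))/|\K|\bigr).
\]
\item \emph{Efficiency.} All oracles sent by the prover together have
\begin{equation}\label{eq:cells}
 \nh\,mn+J\lceil mn/4^\rho\rceil+O\bigl(DL\sqrt N\bigr)
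\end{equation}
entries, each of $w$ bits. The prover computes one exact matrix product, performs $O(mn)$ arithmetic
operations on integers of $O(\Lambda+w+\log k)$ bits, and performs
\[
 O\bigl(D(mk+kn+mn+V)+J\bigr)
\]
field operations. The verifier draws one prime and performs $O(DV)$ field operations and queries.
\end{enumerate}
Here $J=O(1+\Lambda/w)$, and the second term of \eqref{eq:cells} is at most $\max(mn,J)$. For the least
admissible $\rho$,
\[
 \nh\le\Bigl\lceil\frac{\frac32\log\Lambda+O(1)}{w}\Bigr\rceil,\quad
 D=O\Bigl(1+\frac{\pi+\log\Lambda}{w}\Bigr).
\]
\end{theorem}
\begin{proof}[Proof outline]
By Proposition~\ref{prop:id}, a false statement leaves a non-zero integer in one of the five tables. This
integer is fixed before $q$ is drawn, so Lemma~\ref{lem:prime} applies, and Lemmas~\ref{lem:prog}
and~\ref{lem:switch} expose the resulting false claim. See Section~\ref{sup:main}.
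\end{proof}

The number $\nh$ depends neither on $k$ nor on the length of the significands. The only long arithmetic
after step~1 is the reduction of $AB$ modulo $q$, and one matrix product over $\F_q$ can replace it. Given
the hints and $S$, the prover's cost then has the same form as for a product over a field~\cite{thaler13}:
one such product, and work linear in the number of digits of the input.

\emph{Instantiation.} Take the parameters of~\cite{kbf26}: $p=2^{64}-2^{32}+1$, a quadratic extension
$\K$, and $w=12$. Then $R=2^{12}$, $\lambda=128$ and $L=64$, and the hypothesis is $N\le2^{48}$.

\emph{Extensions.} The argument applies to any margin that a tensor program computes. For example, a
normalization layer can be proved with a single rounding and no table for the square root.

\begin{corollary}[RMS normalization]
Let $x$ ($m\times n$), $\gamma$, $C$ and a public $\epsilon>0$ be in $\Fl(\pi,e,H)$. Theorem~\ref{thm:main}
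holds, with $k=1$, $\Lambda=\pi+H+|e|+\log n$ and some $T=O(\Lambda)$, for the relation
\[
 C_{ij}=\RN\bigl(x_{ij}\gamma_j/\sqrt{\chi_i}\bigr),\qquad \chi_i=\tfrac1n\textstyle\sum_lx_{il}^2+\epsilon .
\]
\end{corollary}
\begin{proof}
Put $a=x_{ij}\gamma_j$ and $v=a/\sqrt{\chi_i}$. Since $t\mapsto t|t|$ is increasing, $\sigma v-\alpha$ has the sign
of $\sigma a|a|-\alpha|\alpha|\chi_i$. Substitute this expression for $\sigma v-\alpha^\pm$ in \eqref{eq:Y}, and
replace $4^{-e_*}$ by a power $2^{O(\Lambda)}$ that clears denominators. Lemma~\ref{lem:margin} then holds with
$T=O(\Lambda)$, and $\log|Y|=O(\Lambda)$. A program computes the absolute values, because the sign bits give
$|a|$, $\alpha^+$ is positive, and $\alpha^-<0$ exactly when $E=F=0$. It computes $\chi$ by (P2), (P5) and (P3).
The rest of the proof is unchanged.
\end{proof}

\section{A Non-Interactive Check}\label{sec:ma}

Now let the checker read the matrices in full. An exact product is checked in quadratic
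time~\cite{freivalds77}. Doing the same for a rounded product, without help, would detect triangles in
quadratic time.

\begin{proposition}\label{prop:tri}
Triangle detection in an $n$-vertex graph reduces in time $O(n^2)$ to deciding $\RCR$ for an $n\times2n$ by
$2n\times n$ product in $\Fl(\pi,0,\log n+3)$, for any fixed $\pi$.
\end{proposition}
\begin{proof}
Let $G$ be the adjacency matrix, $\bar G_{ij}=1-G_{ij}$ and $K=2^{\pi+1}n$. Take $A=(G\ \ K\bar G)$, let $B$ be $G$
stacked on the identity, and put $b=0$ and $C=K\bar G$. Then $AB=G^2+K\bar G$. At a non-edge the sum lies in
$[K,K+n]$ and rounds to $K$, which has $u=4n$. At an edge the sum counts common neighbours, and it rounds to $0$
only if there are none. So $C$ is correct exactly when the graph has no triangle.
\end{proof}

The exact product is a certificate, but it has $\Theta(n^2\Lambda)$ bits. We obtain a much shorter one by
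combining Lemma~\ref{lem:sign} with the interpolation method of Williams~\cite{williams16}.

\begin{theorem}\label{thm:ma}
Let $m=k=n\ge4$, $\pi=O(\log n)$ and $\Lambda=O(n^{1.45})$. There is a randomized checker, running in expected
time $O(n^2)$ on a RAM with $O(\log n)$-bit words, with the following properties. Every tuple of $\RCR$ has a
certificate of $O(n^2\log n)$ bits that is always accepted. Every other tuple is accepted with probability at
most $1/n$, whatever the certificate. For $\Lambda=O(n)$ the checker needs no fast matrix multiplication.
\end{theorem}
\begin{proof}[Proof outline]
Use square tiles of $C$ as blocks, and interpolate their data through one variable. The sums of squares become
values of one polynomial, which the certificate lists. Testing it at a random point costs one tile product. See
Section~\ref{sup:ma}.
\end{proof}

The running time is linear in the number of input entries, and no cryptographic assumption is used.

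\section{Cost and Comparison}\label{sec:cost}

\begin{table}[t]
\centering\footnotesize\setlength{\tabcolsep}{2.5pt}
\caption{Cells per operand entry and per output, for $w=12$ and $\rho=10$. Both output counts include the
encoding of $C$. A dash marks a format outside \cite[Thm.~1]{kbf26}.}\label{tab:cost}
\begin{tabular}{@{}lrrrrrrr@{}}
\toprule
 & & & & \multicolumn{2}{c}{operand} & \multicolumn{2}{c}{output}\\
\cmidrule(lr){5-6}\cmidrule(l){7-8}
format $(\pi,e,H)$ & $T$ & $J$ & $\eta$ & \cite{kbf26} & $\Pi$ & \cite{kbf26} & $\Pi$\\
\midrule
windows of~\cite{kbf26}, $H=48$ & ${\le}216$ & ${\le}64$ & ${\le}9$ & 5 & 2 & 52--62 & 4\\
aligned $(8,-132,264)$ & 792 & 256 & 11 & 23 & 2 & 276 & 4\\
binary16 $(11,-24,30)$ & 108 & 32 & 8 & -- & 2 & -- & 4\\
\bfs{} $(8,-133,254)$ & 774 & 256 & 11 & -- & 2 & -- & 4\\
binary32 $(24,-149,254)$ & 806 & 256 & 11 & -- & 3 & -- & 5\\
binary64 $(53,-1074,2046)$ & 6240 & 2048 & 14 & -- & 6 & -- & 8\\
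\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cost} evaluates \eqref{eq:nh}. In every row $\nh=2$. Below the first row all four tensors share the
format, so that $T=2(H-e)$. The second row is an aligned format with roughly the range of \bfs{}. Its entry 276
comes from the cell formula of~\cite[Thm.~1]{kbf26}, with 22 buckets and the four carry digits used there. The
counts for~\cite{kbf26} omit its lookup helpers.

The counts for $\Pi$ omit the last two terms of \eqref{eq:cells}. The table $S$ adds $J$ cells per $2^{20}$
outputs. The change of field adds at most $192\sqrt{N'}$ cells for a table of $N'$ entries. For
$4096\times4096$ matrices in \bfs{}, the two together are below $0.4$ cells per output. For a product with few
rows they can exceed the hints.

\section{Related Work}\label{sec:related}

The relation $\RCR$ and its first sumcheck protocol are due to~\cite{kbf26}, and we know of no later
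improvement. Certunda~\cite{certunda26} computes the same once-rounded \bfs{} products in order to make inference
reproducible. The carry chains of~\cite{kbf26} could be moved into a layered sumcheck~\cite{gkr15}. That would
save their commitments, but the field work per output would stay linear in the range.

Another line of work proves approximate statements: relative errors per operation~\cite{garg22}, approximate
sumcheck~\cite{bitan26} and its extension to circuits~\cite{das26}, and approximately satisfied
constraints~\cite{spain26}. Bounding many errors by one sum of squares, checked modulo a random prime, is the idea
of Spain~\cite{spain26}. Norm tests with slack also appear in lattice-based range proofs~\cite{ghl22}. These
statements admit more than one output, and \cite{kbf26} shows experimentally that small slack can let a prover
change a generated token. Lemma~\ref{lem:sign} confines the slack to the hints and leaves none in the output.

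Lemma~\ref{lem:digit} is Soukhanov's form~\cite{soukhanov25} of logarithmic-derivative
lookups~\cite{haboeck22,papini23}. Running a proof about integers modulo a random prime
follows~\cite{zaratan24,zinc25}. The result closest to Theorem~\ref{thm:ma} is the near-quadratic Merlin--Arthur
protocol for all-pairs shortest paths of Akmal et al.~\cite{akmal22}. A min-plus product finds the largest
exponent in each dot product, but under cancellation this does not determine the rounded sum.

\section{Conclusion}\label{sec:conclusion}

Correct rounding of a matrix product can be proved from $O(\log\Lambda)$ bits per output, in any binary format,
because the long part of the certificate is shared between outputs. It remains open to remove the additive term
$J$ while keeping the field work quadratic, and to extend Theorem~\ref{thm:ma} to every exponent range. A
zero-knowledge version and an implementation are also left to future work.

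\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S-\Roman{section}}
\twocolumn[{\begin{center}{\LARGE Supplementary Material}\vspace{10pt}\end{center}}]
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:digit}}\label{sup:digit}
\begin{proof}
In case~1 the verifier draws $r\in\F^\nu$. In case~2, $r$ is the point of the claim. For $t\in\F$ put
\[
 \psi(t)=\sum_{x:\,f(x)=t}\eq(r,x).
\]
The prover sends $\hat\psi:[\beta]\to\F$, which we extend by zero to $\F$. In case~2 the verifier checks that
$\sum_t\varphi(t)\hat\psi(t)$ is the claimed value.

Suppose the input assertion is false. In case~1, $f$ takes a value $t\notin[\beta]$, and $\psi(t)$ is the
extension of the non-zero table $[f=t]$ at $r$. Thus $\hat\psi\ne\psi$ except with probability $\nu/|\F|$. In
case~2 the true value is $\sum_t\varphi(t)\psi(t)$, so passing the check forces $\hat\psi\ne\psi$. It remains to
test $\hat\psi=\psi$.

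The verifier draws $\xi\in\F\setminus[\beta]$. Define tables on $\{0,1\}^j$ by $\mathsf n_\nu=\eq(r,\cdot)$,
$\mathsf d_\nu=\xi-f$ and
\begin{align*}
 \mathsf n_{j-1}(x)&=\mathsf n_j(x,0)\mathsf d_j(x,1)+\mathsf n_j(x,1)\mathsf d_j(x,0),\\
 \mathsf d_{j-1}(x)&=\mathsf d_j(x,0)\mathsf d_j(x,1).
\end{align*}
If $\xi$ is not a value of $f$, then $\mathsf d_0\ne0$ and $\mathsf n_0/\mathsf d_0=\sum_t\psi(t)/(\xi-t)$. The
prover states $\mathsf n_0$ and $\mathsf d_0$, and the verifier checks
\[
 \mathsf n_0=\mathsf d_0\sum_{t\in[\beta]}\hat\psi(t)/(\xi-t).
\]
An honest prover always passes. If $\hat\psi\ne\psi$, then $\sum_t(\psi(t)-\hat\psi(t))/(\xi-t)$ is a non-zero
rational function of $\xi$ with fewer than $2^\nu+\beta$ zeros. Unless $\xi$ is one of these zeros or a value of
$f$, the true pair fails the check, so an accepted pair contains a false claim.

For $j=1,\dots,\nu$, Lemma~\ref{lem:sc} reduces the claims on $\mathsf n_{j-1}$ and $\mathsf d_{j-1}$ to $O(1)$
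claims on $\mathsf n_j$ and $\mathsf d_j$, and Lemma~\ref{lem:merge} leaves one on each. This level has error
$O(j/|\F|)$, and it costs the prover $O(2^j)$ and the verifier $O(j)$. At the end the verifier checks the claim
on $\mathsf n_\nu$ itself, and the claim on $\mathsf d_\nu$ is a claim on $f$. The bounds follow from
$|\F\setminus[\beta]|\ge|\F|/2$ and $\nu^2=O(2^\nu)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decode}}\label{sup:decode}
\begin{proof}
Read $F,E,\varsigma$, or $s,y$ for a hint, from the bits of a word, whether or not it is valid. Three kinds of
function take $O(D)$ steps (P1) and (P2).

First, $F$, $\varsigma$, $\ev$ and $y$ are affine in the bits, so they are sums of functions of single digits.

Second, $2^E=\prod_i(2^{2^i})^{E_i}$, where the $E_i$ are the bits of $E$, is a product of functions of single
digits. So are $2^s$ and the indicator that a given set of bits vanishes. The latter covers $[F=0]$, $[E=0]$,
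$[E\le1]$ and the indicator $z$ that all bits above $\varsigma$ vanish.

Third, $[E\le H]$ is computed from the least significant digit upwards. Start with $c=1$ and update
$c\leftarrow[E'<H']+[E'=H']\,c$, where $E'$ is the part of $E$ in the current digit and $H'$ is the corresponding
part of $H$.

The invalidity table is
\[
 I_\Theta=1-z\,[E\le H]\,\bigl(1-\varsigma[E=0][F=0]\bigr).
\]
A constant number of further steps give $\sigma$, $M$, $\bd$, $u=2^{e-1}(2^E+[E=0])$, the value $\sigma Mu$ and the
breakpoints \eqref{eq:break}. One step (P4), one step (P3) for the bias and a sum give $v$. Then \eqref{eq:Y} and
\eqref{eq:Z} give $Z^2$ by steps (P2). The two sums in \eqref{eq:Delta} are steps (P5) with $\theta=1$ and
$\theta=\beta$.

Since $J\le4^\rho$ and all sizes are powers of two, $S$ has at most $\max(mn,J)$ entries. It is involved in $O(1)$
steps, which gives the size. Each map $\varphi$ is a comparison, or a sum or product over $w$ bits, and is tabulated
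modulo $q$ in $O(\beta)$ operations by adding one bit at a time. All the powers of two that occur take $O(Dw)$
operations, by repeated doubling and squaring.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:switch}}\label{sup:switch}
\begin{proof}
Let the claim be $\tilde f(r)=a$ over $\F_q$.

\emph{Base case.} If $\nu\le2\log L+1$, the prover sends the at most $2L^2$ digits of $f$ in the clear. The verifier
compares their extension with the oracle at a random point of $\K^\nu$, and then evaluates the claim itself.

\emph{Recursive step.} Otherwise put $\nu'=\lceil\nu/2\rceil$. If $\nu$ is odd, give $f$ a dummy variable and extend
$r$ by $0$. Write $f(x,x')$ and $r=(r_1,r_2)$ with halves of $\nu'$ coordinates. The prover writes the representative
of $\eq(r_1,x)$ in $[q]$ as $\sum_{c\in[\ell]}R^cX_c(x)$ with $X_c(x)\in[R]$, which is possible because $q<R^\ell$. It
computes the integers
\begin{equation}\label{eq:U}
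 U_c(x')=\sum_xX_c(x)f(x,x').
\end{equation}
From $\nu\le4gw$ we get $2^{\nu'}\le R^2$. Hence, for any $X_c$ with values in $[R]$, the right side of \eqref{eq:U} is
less than $R^2\cdot R\cdot\beta\le R^4<p$.

The prover sends one oracle $f^+$ made of $L$ slices on $\{0,1\}^{\nu'}$. These hold the $g$ base-$\beta$ digits of each
$X_c$, the $4g$ digits of each $U_c$, and zeros. From now on $X_c$ and $U_c$ denote the tables that the slices of $f^+$
define. The verifier makes three tests.

(a) It checks by Lemma~\ref{lem:digit} over $\K$ that $f^+$ is a digit table.

(b) It draws $\gamma\in\K$ and $z\in\K^{\nu'}$, and checks over $\K$ that
\[
 \sum_c\gamma^c\tilde U_c(z)=\sum_x\Bigl(\sum_c\gamma^cX_c(x)\Bigr)\tilde f(x,z),
\]
using Lemma~\ref{lem:sc}, one query to $f$ and $O(L)$ queries to $f^+$.

(c) It draws $z'\in\F_q^{\nu'}$. The prover states, over $\F_q$, the extensions of the slices of the $X_c$ at $z'$ and of
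the slices of the $U_c$ at $r_2$. From these values the verifier checks
\[
 \sum_cR^c\tilde X_c(z')=\eq(r_1,z'),\qquad \sum_cR^c\tilde U_c(r_2)=a .
\]
The stated values are at most $L$ claims on $f^+$. They are merged into one, and the parties recurse on it.

An honest prover passes every test.

\emph{Soundness.} If $f^+$ is not a digit table, (a) rejects except with the error of Lemma~\ref{lem:digit}. Otherwise
both sides of \eqref{eq:U} lie in $[R^4]$. So if \eqref{eq:U} fails over $\Z$, it fails modulo $p$, and (b) rejects except
with probability $O((\ell+\nu)/|\K|)$.

Now let \eqref{eq:U} hold over $\Z$. If $\sum_cR^cX_c\ne\eq(r_1,\cdot)$ over $\F_q$, the true values violate the first
equation of (c) except with probability $\nu'/q$. If the two tables are equal, \eqref{eq:U} gives
$\sum_cR^cU_c(x')=\tilde f(r_1,x')$ over $\F_q$, and so $\sum_cR^c\tilde U_c(r_2)=\tilde f(r)$. For a false claim the true
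values then violate the second equation. In either case a prover that passes (c) has made a false claim on the digit
table $f^+$, and Lemma~\ref{lem:merge} carries it into the recursion.

\emph{Cost.} The table $f^+$ has $\nu'+\log L<\nu$ variables, so it satisfies the hypothesis and has at most half the size
of $f$. The new oracles therefore have at most $2L2^{\nu'}\le3L2^{\nu/2}$ entries in total. A step replaces the excess
$\nu-2\log L$ by its half, rounded up, so there are $O(\log(\nu+2))$ steps.

A step costs the verifier $O(\beta+\nu^2+L\nu)$. The prover computes \eqref{eq:U} in $O(\ell2^\nu)$ operations in $\F_p$,
which is $O(2^\nu)$ field operations. Each claim in (c) is supported on one slice, so merging is linear in the size of
$f^+$. Summing the costs and errors over the steps, with $q>|\K|$, gives the bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sup:main}
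\begin{proof}
The maximality of $g$ gives $\beta^4R^4\ge p$, so $p>\beta^4N$ implies $N\le R^4$. As $N\ge2$, the hypothesis forces
$g\ge1$. Hence $q>p>\beta^4>2\beta$. Every table in steps 1--4 has at most $N$ entries, so all the lemmas apply.

\emph{Completeness.} The prover sends the tables of Proposition~\ref{prop:id}. The five tables of
Lemma~\ref{lem:decode} vanish over $\Z[\frac12]$, hence modulo every odd prime. All subprotocols are perfectly complete.

\emph{Soundness.} Fix the statement and the oracles of step~1. If one of them is not a digit table, step~2 accepts with
probability $O((N+\beta)/|\K|)$. So assume that all are digit tables.

If some word of the statement is invalid, one of the tables $I_\Theta$ has an entry $1$, which is non-zero modulo every
$q$. If all words are valid, Proposition~\ref{prop:id} gives a block whose defect is a non-zero integer. We bound its
length. Valid words give $|v|\le k2^{O(\Lambda)}$, and so $|Y|\le k^22^{O(\Lambda)}$. Every hint has $s<2^\eta\le2W$ and
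$y<2^\rho$, and a block has at most $4^\rho\le4^W$ entries. Since $W=O(\Lambda+w)$,
\[
 \log|\Delta(\mathcal B)|=O(\Lambda+w+\log k).
\]
This integer does not depend on $q$. By Lemma~\ref{lem:prime}, it is non-zero modulo $q$ except with probability
$O((\Lambda+w+\log k)/|\K|)$.

Outside this event one of the five tables is non-zero over $\F_q$. Its claim in step~3 is then false except with
probability $\log N/q$. By Lemmas~\ref{lem:prog} and~\ref{lem:decode}, step~4 rejects or outputs a false claim on an
oracle, except with probability $O(D(N+\beta)/q)$. By Lemma~\ref{lem:switch}, step~5 accepts that claim with probability
$O((N+V)/|\K|)$. These terms sum to the stated bound.

\emph{Efficiency.} Step~1 sends the first two terms of \eqref{eq:cells}. Steps 2--4 send no oracle. Step~5 sends at most
$3L\sqrt N$ digits for each of $O(D)$ tables.

From the exact product, the prover obtains $Y$, the hint, $Z^2$ and the residue of the product modulo $q$ with $O(1)$ long
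operations per output. The residues of all other tables follow in time linear in the size of the program. The remaining
work of both parties is given by Lemmas~\ref{lem:digit}, \ref{lem:prog}, \ref{lem:decode} and~\ref{lem:switch}, applied to
$O(D)$ tables of total size $O(D(mk+kn+mn)+J)$.

Finally, $J=2W/w=O(1+\Lambda/w)$. Let $\rho=\lceil\frac12\log J\rceil$. If $J>2$, then $J\le W<2T$, so
$\eta+\rho\le\frac32\log\Lambda+O(1)$. If $J=2$, then $W=w\ge6$ and $\rho=1$, so $\nh=1$. In both cases
$\rho=O(\log\Lambda)$, which gives the bound on $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ma}}\label{sup:ma}
\begin{proof}
Let $a$ be a power of two with $\sqrt n\le a\le n$, to be chosen below. Divide $C$ into $\mu=n^2/a^2\le n$ tiles of size
$a\times a$, numbered by $t\in[\mu]$. We apply Lemma~\ref{lem:sign} to each tile, with $\rho=\log a$ and $W=\max(T,\rho)$. A
hint then has $O(\log n)$ bits.

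\emph{The polynomial.} Put $X=2^{-e_*}v$. By \eqref{eq:Y} and \eqref{eq:Z}, $Z^2=\sum_{d=0}^4\kappa_dX^d$, where the
$\kappa_d$ are integers of $O(\Lambda+\log n)$ bits that depend only on the entry of $C$ and its hint. On tile $t$ we have
$X=A_tB_t+b_t$. Here $A_t$ is an $a\times n$ strip of $2^{-e_*}A$, $B_t$ is an $n\times a$ strip of $B$, and $b_t$ repeats a
segment of $2^{-e_*}b$ in each row. These are integer matrices.

Interpolate $A_t$, $B_t$, $b_t$ and the $a\times a$ matrices of the $\kappa_d$ entrywise at the nodes $t\in[\mu]$, by
polynomials in $z$ of degree below $\mu$. Put
\[
 \Phi(z)=\sum_{i,j\in[a]}\sum_{d=0}^4\kappa_d(z)_{ij}\bigl((A(z)B(z)+b(z))_{ij}\bigr)^d .
\]
Then $\deg\Phi<9\mu$, and $\Phi(t)$ is the sum of $Z^2$ over tile $t$. At an integer $z$ with $\mu\le z<9\mu$, the Lagrange
basis polynomial of node $t$ has the value $\pm\binom zt\binom{z-t-1}{\mu-1-t}$, an integer of $O(\mu)$ bits. Hence
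$\Phi(0),\dots,\Phi(9\mu-1)$ are integers of $O(\Lambda+n)$ bits.

\emph{The certificate.} It consists of the hints and these $9\mu$ integers, in fields of fixed length. This is
$O(n^2\log n+\mu\Lambda)$ bits. Let $\hat\Phi$ be the polynomial of degree below $9\mu$ through the listed values.

\emph{The checker.} It verifies that all words are valid, that the hints lie in $[W+1]\times[2^\rho]$, and that
$\hat\Phi(t)<4^W$ for all $t\in[\mu]$. It draws a prime $q\in(2^\lambda,2^{\lambda+1})$, where $\lambda$ is a large constant
multiple of $\log n$, and a point $\tau\in\F_q$. It accepts if $\hat\Phi(\tau)=\Phi(\tau)$ in $\F_q$. Since $q>9\mu$, all
interpolation commutes with reduction modulo $q$.

For a tuple of $\RCR$, the hints of Lemma~\ref{lem:sign} and the true values always pass. For any other tuple of valid
words, Lemmas~\ref{lem:margin} and~\ref{lem:sign} give a tile with $\Phi(t)\ge4^W>\hat\Phi(t)$. By Lemma~\ref{lem:prime}, these
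two integers differ modulo $q$ except with probability $O((\Lambda+n)/2^\lambda)$. The two polynomials then agree at fewer
than $9\mu$ points. The total error is at most $1/n$ for a suitable $\lambda$.

\emph{Time.} Drawing $q$ takes polylogarithmic expected time. With $w=\log n$ we have $D=O(1)$, so the proof of
Lemma~\ref{lem:decode} gives the residue of each entry and each $\kappa_d$ in constant time, after $O(n)$ preprocessing.
Reading and reducing the listed values takes $O(\mu(\Lambda+n))$, and the Lagrange weights at $\tau$ take $O(n^2)$. To obtain
$A(\tau)$, first add the weights of the tiles that share a strip, and then combine the $n/a$ strips. This takes $O(n^2)$, and
the same holds for $B(\tau)$. The matrices $b(\tau)$ and $\kappa_d(\tau)$ take $O(\mu a^2)=O(n^2)$. The total is
$O(n^2+\mu\Lambda)$, plus the product $A(\tau)B(\tau)$, which is a sum of $n/a$ products of $a\times a$ matrices.

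For $\Lambda=O(n)$ take $a=\Theta(\sqrt n)$. Then $\mu\Lambda=O(n^2)$, and the schoolbook product takes $O(na^2)=O(n^2)$.

For $\Lambda=O(n^{1.45})$ take $a=\Theta(n^{0.725})$, so that $\mu=O(n^{0.55})$ and again $\mu\Lambda=O(n^2)$. Two $a\times a$
matrices can be multiplied in $O(a^{2.376})$ field operations~\cite{cw90}. The product therefore takes
$O(na^{1.376})=O(n^{1.9976})$.
\end{proof}
\end{document}
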